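# A Short Proof of Strong Convergence of a Hybrid Steepest Descent Algorithm for an Equilibrium Problem and Infinitely Many Strict Pseudo-Contractions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We give a short proof of Duan's strong convergence theorem for a monotone equilibrium problem and countably many strict pseudo-contractions having a common solution in a real Hilbert space. Apart from finitely many initial steps, the algorithm applies a contraction at each step. We show that every closed ball of positive radius about the expected limit is eventually invariant under these contractions, and convergence follows at once. The proof needs no bound on the iterates, no comparison of successive steps, no lemma on real sequences, and no division into cases. As in the original theorem, the step sizes tend to zero and have divergent sum, the relaxation parameters eventually stay in a compact subinterval of $(0,1)$, and the resolvent parameters $r_n$ stay away from $0$. The original condition $|r_{n+1}-r_n|\to0$ is not used.

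## 1. Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. A variational inequality for a mapping $A$ over a set $D$ asks for $x^*\in D$ with $\langle Ax^*,x-x^*\rangle\ge0$ for every $x\in D$. We use the following classes of mappings, each inequality being required for all $x,y$ in the domain.

(i) $A$ is *$k$-Lipschitzian* if $\|Ax-Ay\|\le k\|x-y\|$, and *nonexpansive* if this holds with $k=1$.

(ii) $A$ is *$\eta$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\eta\|x-y\|^2$.

(iii) $S:C\to C$ is a *$\kappa$-strict pseudo-contraction* [1], where $0\le\kappa<1$, if

$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2. \tag{1}$$

We write $\operatorname{Fix}(S)$ for the fixed point set of $S$. For $F:C\times C\to\mathbb R$, the solutions of the equilibrium problem [2, 3] form the set

$$\operatorname{EP}(F)=\{x\in C: F(x,y)\ge0\ \text{ for all } y\in C\}.$$

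Yamada [4] introduced the hybrid steepest descent method for variational inequalities over fixed point sets. Marino and Xu [5] and Tian [6] developed versions with a viscosity term. To handle infinitely many mappings, He and Sun [7] used finite weighted means. For $\kappa_i$-strict pseudo-contractions $S_i:C\to C$, these means take the form

$$L_n=\sum_{i=1}^n\frac{\omega_i}{s_n}S_i',\qquad S_i'=\theta_iI+(1-\theta_i)S_i,\qquad s_n=\sum_{i=1}^n\omega_i, \tag{2}$$

where $\kappa_i\le\theta_i<1$, $\omega_i>0$, and $\sum_{i=1}^\infty\omega_i=1$. In 2013, Duan [8, Theorem 13] combined $L_n$ with the resolvent of $F$ and obtained strong convergence of the algorithm (10) below. That proof bounds the iterates, compares successive steps by Suzuki's lemma [9], passes to the limit of the operators $L_n$, and ends with Xu's lemma on real sequences [10].

A second route comes from Maingé [11], who singled out the indices at which the distance to the solution increases. General viscosity theorems for sequences of mappings were then given by Aoyama and Kohsaka [12] and Aoyama and Toyoda [13], and Saejung and Yotkaew [14] packaged the case analysis as a lemma on real sequences. Very recently, Sulaver [15, Theorem 4.3] wrote this route out in full for a related scheme with an equilibrium problem and countably many mappings. It avoids Suzuki's lemma and needs no condition on $r_{n+1}-r_n$, so we do not regard the removal of that condition as new. It still bounds the iterates, derives a perturbed recursion for the squared error, and analyzes that recursion in two separate cases.

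In this paper, we study the mappings that define the algorithm instead of the sequence they generate. We prove that they eventually map any given ball about the solution into itself. Since they are contractions, the distance from the iterates to that ball then obeys a recursion with no error term. This reduction is our contribution.

The ingredients have earlier sources. Our treatment of a point that leaves the ball is modeled on Maingé's treatment of an increasing step. Estimates for the individual residuals of a countable family appear in [13, Lemma 4.3] and [15, Theorem 3.1]. The final product estimate is the one underlying Xu's lemma, and confining an orbit near the solution set is an old device (compare [16]).

## 2. Preliminaries

We use the Banach contraction principle, the basic properties of metric projections, the weak sequential compactness of bounded closed convex sets, and the identity

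$$\|ta+(1-t)b\|^2=t\|a\|^2+(1-t)\|b\|^2-t(1-t)\|a-b\|^2. \tag{3}$$

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. The four lemmas in this section are classical. We prove them so that the whole argument can be read here.

**Lemma 1** (cf. [4, 6]). *Let $A:H\to H$ be $k$-Lipschitzian and $\eta$-strongly monotone with $k,\eta>0$, and let $V:H\to H$ be $l$-Lipschitzian with $l\ge0$. Suppose that*

$$0<\mu<\frac{2\eta}{k^2},\qquad \tau:=\mu\Big(\eta-\frac{\mu k^2}{2}\Big),\qquad \gamma>0,\qquad c:=\tau-\gamma l>0. \tag{4}$$

*If $U:H\to H$ is nonexpansive and $0<t\le1$, then $t\gamma V+(I-t\mu A)U$ is a contraction with coefficient $1-ct\in(0,1)$.*

*Proof.* Since $\eta\le k$, we have $0<c\le\tau\le1/2$. Expanding the square gives

$$\|(I-t\mu A)x-(I-t\mu A)y\|^2\le(1-2t\mu\eta+t^2\mu^2k^2)\|x-y\|^2.$$

The factor on the right is at most $1-2t\tau\le(1-t\tau)^2$. So the mapping in question has Lipschitz constant at most $t\gamma l+1-t\tau=1-ct$. □

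The bifunction $F$ is subject to the usual conditions, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Under (A1)–(A4), for each $r>0$ and $x\in H$ there is $u\in C$ such that

$$F(u,y)+\frac1r\langle y-u,u-x\rangle\ge0\qquad\text{for all } y\in C; \tag{5}$$

see [2, 3]. One writes $u=T_rx$. This existence theorem is needed to define the algorithm, and it is the only result we quote beyond the textbook facts above.

**Lemma 2** (cf. [3]). *If $u$ and $u'$ solve (5) for the data $(r,x)$ and $(r',x')$, respectively, then*

$$\Big\langle u-u',\ \frac{x-u}{r}-\frac{x'-u'}{r'}\Big\rangle\ge0. \tag{6}$$

*Moreover, $T_r$ is single valued and nonexpansive, $\operatorname{Fix}(T_r)=\operatorname{EP}(F)$, and*

$$\|T_rx-p\|^2\le\|x-p\|^2-\|x-T_rx\|^2,\qquad x\in H,\ p\in\operatorname{EP}(F). \tag{7}$$

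*Proof.* Test the inequality for $u$ at $u'$ and the inequality for $u'$ at $u$. Their sum and (A2) give (6). For $r=r'$, it follows that

$$\|x-x'\|^2\ge\|u-u'\|^2+\|(x-u)-(x'-u')\|^2,$$

so $T_r$ is single valued and nonexpansive. By (5), $T_rp=p$ exactly when $p\in\operatorname{EP}(F)$. Taking $x'=u'=p$ gives (7). □

From now on, $S_i$ and $S_i'$ are as in (2), and

$$\Omega=\operatorname{EP}(F)\cap\bigcap_{i=1}^\infty\operatorname{Fix}(S_i).$$

**Lemma 3** (cf. [1]). *Each $S_i'$ is nonexpansive with $\operatorname{Fix}(S_i')=\operatorname{Fix}(S_i)$, and $\Omega$ is closed and convex.*

*Proof.* With $a=x-y$ and $b=S_ix-S_iy$, (1) and (3) give

$$\|S_i'x-S_i'y\|^2\le\|a\|^2-(1-\theta_i)(\theta_i-\kappa_i)\|a-b\|^2\le\|a\|^2.$$

The fixed point sets agree because $\theta_i<1$. Finally, $p\in C$ is fixed by a nonexpansive $T:C\to C$ if and only if $\|Tx-p\|^2\le\|x-p\|^2$ for all $x\in C$ (for sufficiency, take $x=p$). These are affine inequalities in $p$. Applying this to $T_1|_C$ and to each $S_i'$ shows that $\Omega$ is closed and convex. □

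The last lemma is a form of Browder's demiclosedness principle [17].

**Lemma 4.** *Let $r_n>0$, $z_n\in H$, and $\hat z_n=T_{r_n}z_n$. If $\hat z_n\rightharpoonup q$, $(z_n-\hat z_n)/r_n\to0$, and $\hat z_n-S_i'\hat z_n\to0$ for each $i$, then $q\in\Omega$.*

*Proof.* Apply (6) to the data $(r_n,z_n)$ and $(1,q)$. In the limit we get $-\|q-T_1q\|^2\ge0$, so $q\in\operatorname{EP}(F)\subset C$.

Now fix $i$ and put $d_n=(\hat z_n-S_i'\hat z_n)-(q-S_i'q)$, so that $d_n\to S_i'q-q$. Nonexpansiveness of $S_i'$ says that $\|\hat z_n-q-d_n\|\le\|\hat z_n-q\|$. Hence $\|d_n\|^2\le2\langle d_n,\hat z_n-q\rangle\to0$, and $S_i'q=q$. □

## 3. Main Result

The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive. A point $y\in D$ equals $P_Dx$ exactly when $\langle x-y,p-y\rangle\le0$ for all $p\in D$. Thus, when $\Omega\neq\emptyset$, the variational inequality

$$x^*\in\Omega,\qquad\langle(\gamma V-\mu A)x^*,p-x^*\rangle\le0\quad\text{for all } p\in\Omega \tag{8}$$

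is equivalent to

$$x^*=P_\Omega(\gamma V+I-\mu A)x^*. \tag{9}$$

Under the hypotheses of Lemma 1, the mapping in (9) is a contraction (take $t=1$ and $U=I$). So (8) has exactly one solution $x^*$.

**Theorem 5.** *Suppose that $F:C\times C\to\mathbb R$ satisfies (A1)–(A4), that $S_i:C\to C$ is a $\kappa_i$-strict pseudo-contraction for each $i\ge1$, and that $\Omega\ne\emptyset$. Take $L_n$ as in (2) and $A,V,\mu,\gamma$ as in Lemma 1. Starting from any $x_1\in H$, define*

$$\begin{aligned}u_n&=T_{r_n}x_n,\\ y_n&=\beta_nx_n+(1-\beta_n)L_nu_n,\\ x_{n+1}&=\alpha_n\gamma Vx_n+(I-\mu\alpha_nA)y_n,\end{aligned} \tag{10}$$

*where*

(i) *$\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum_{n=1}^\infty\alpha_n=\infty$;*

(ii) *$0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;*

(iii) *$r_n>0$ and $\liminf_nr_n>0$.*

*Then $x_n$ converges in norm to the solution $x^*$ of (8).*

*Proof.* By (ii), $0<\beta_n<1$ from some index on, and we consider only such $n$. Put

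$$U_n=\beta_nI+(1-\beta_n)L_nT_{r_n},\qquad G_n=\alpha_n\gamma V+(I-\alpha_n\mu A)U_n,\qquad v=(\gamma V-\mu A)x^*.$$

Then $x_{n+1}=G_nx_n$. By Lemmas 2 and 3, $U_n$ is nonexpansive and fixes $x^*$. Hence, by Lemma 1,

$$\|G_nx-G_ny\|\le(1-c\alpha_n)\|x-y\|,\qquad G_nx^*=x^*+\alpha_nv. \tag{11}$$

Fix $\varepsilon>0$ and let $B=\{z\in H:\|z-x^*\|\le\varepsilon\}$.

*Step 1.* We show that, for $z\in B$ and $\hat z=T_{r_n}z$,

$$(1-\beta_n)\|z-\hat z\|^2+\beta_n(1-\beta_n)\sum_{i=1}^n\frac{\omega_i}{s_n}\|z-S_i'\hat z\|^2\le\varepsilon^2-\|U_nz-x^*\|^2. \tag{12}$$

By Lemma 3 and (7), $\|S_i'\hat z-x^*\|^2\le\|\hat z-x^*\|^2\le\varepsilon^2-\|z-\hat z\|^2$. So (3) gives

$$\|\beta_nz+(1-\beta_n)S_i'\hat z-x^*\|^2\le\varepsilon^2-(1-\beta_n)\|z-\hat z\|^2-\beta_n(1-\beta_n)\|z-S_i'\hat z\|^2.$$

Averaging over $i\le n$ with weights $\omega_i/s_n$ and using the convexity of $\|\cdot\|^2$, we obtain (12).

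*Step 2.* We show that there is $N$ such that

$$G_n(B)\subset B\qquad\text{for all } n\ge N. \tag{13}$$

Otherwise, for infinitely many $n$ there is $z_n\in B$ with $w_n:=G_nz_n\notin B$. All limits in this step are taken along these $n$. Since $\|z_n-x^*\|\le\varepsilon<\|w_n-x^*\|$, (11) gives

$$\|w_n-x^*\|^2-\alpha_n\langle v,w_n-x^*\rangle=\langle G_nz_n-G_nx^*,w_n-x^*\rangle\le(1-c\alpha_n)\|w_n-x^*\|^2.$$

Therefore

$$\langle v,w_n-x^*\rangle\ge c\varepsilon^2. \tag{14}$$

On the other hand, $U_nz_n\in B$, and the Lipschitzian mappings $V$ and $A$ are bounded on $B$. Hence

$$w_n-U_nz_n=\alpha_n(\gamma Vz_n-\mu AU_nz_n)\to0.$$

As $U_nz_n\in B$ and $w_n\notin B$, this forces $\|U_nz_n-x^*\|\to\varepsilon$. So the right side of (12), taken at $z=z_n$, tends to $0$. The sum in (12) is at least $\omega_i\|z-S_i'\hat z\|^2$ for each $i\le n$, and by convexity it is also at least $\|z-U_nz\|^2$. Writing $\hat z_n=T_{r_n}z_n$, we conclude from (ii) that

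$$z_n-\hat z_n\to0,\qquad z_n-U_nz_n\to0,\qquad z_n-S_i'\hat z_n\to0\quad\text{for each } i. \tag{15}$$

Pass to a subsequence with $z_n\rightharpoonup q$. Then $\hat z_n\rightharpoonup q$ and $w_n\rightharpoonup q$ as well. By (15), (iii), and Lemma 4, $q\in\Omega$. But (14) gives $\langle v,q-x^*\rangle\ge c\varepsilon^2>0$, which contradicts (8).

*Step 3.* We show that $x_n\to x^*$. For $n\ge N$, the point $G_nP_Bx_n$ lies in $B$ by (13), so

$$\operatorname{dist}(x_{n+1},B)\le\|G_nx_n-G_nP_Bx_n\|\le(1-c\alpha_n)\operatorname{dist}(x_n,B).$$

Since $\sum\alpha_n=\infty$, we have $\prod_{n\ge N}(1-c\alpha_n)=0$. Thus $\operatorname{dist}(x_n,B)\to0$, that is, $\limsup_n\|x_n-x^*\|\le\varepsilon$. As $\varepsilon>0$ was arbitrary, $x_n\to x^*$. □

**Remark 6.** Theorem 5 contains [8, Theorem 13], which assumes in addition that $|r_{n+1}-r_n|\to0$. The contraction $G_n$ is already introduced in [8], where it serves to define an implicit sequence. The table compares what the proofs require. The results in its middle columns concern related schemes. They are relevant because (10) can be written as $x_{n+1}=\alpha_nf_n(x_n)+(1-\alpha_n)U_nx_n$ with $f_n=\gamma V+(I-\mu A)U_n$.

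| Ingredient | [8] | [13, Theorems 3.1, 4.1, 4.6] | [15, Theorem 4.3] | This paper |
|---|---|---|---|---|
| A priori bound on the iterates | yes | yes | yes | no |
| Comparison of successive operators, and Suzuki's lemma | yes | no | no | no |
| Infinite sum of mappings and its fixed point set | yes | yes | no | no |
| Recursion for the squared error, with a perturbation term | yes | yes | yes | no |
| One argument for increasing steps and another for the whole sequence | no | yes | yes | no |

**Remark 7.** The same proof works if (i) is kept and (ii), (iii) are replaced by $0<\beta_n<1$, $r_n>0$, and

$$\frac{\alpha_n}{\beta_n(1-\beta_n)}\to0,\qquad\frac{\alpha_n}{(1-\beta_n)r_n^2}\to0. \tag{16}$$

Indeed, in Step 2 we have $\|w_n-U_nz_n\|\le M\alpha_n$ for some constant $M$, so the right side of (12) at $z=z_n$ is at most $2\varepsilon M\alpha_n$. The first limit in (16) then gives (15), and the second gives $(z_n-\hat z_n)/r_n\to0$, as Lemma 4 requires. Vanishing resolvent parameters in related schemes are studied in [18].

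## 4. Numerical Result

We close with two examples that can be computed exactly. In both, $H=C=\mathbb R$, $A=I$, $V\equiv1$, $\mu=\gamma=1$, and $\alpha_n=1/(n+1)$. We take $S_ix=-2x$ and $\theta_i=\kappa_i=1/3$, so that $L_n=-I$ and $x^*=0$.

**Example 8.** Let $F(x,y)=x(y-x)$, $\beta_n=1/2$, and $r_n=2+(-1)^n$. This choice of $r_n$ is not covered by [8]. Here $T_rx=x/(1+r)$ and

$$G_nx=\frac1{n+1}+\frac{n}{2(n+1)}\cdot\frac{r_n}{1+r_n}\,x.$$

For $|x|\le\varepsilon$ we get $|G_nx|\le(2+n\varepsilon)/(2n+2)$. So $G_n$ maps $[-\varepsilon,\varepsilon]$ into itself as soon as $n+2\ge2/\varepsilon$, which makes (13) explicit.

**Example 9.** Let $F\equiv0$, $r_n=n$, and $\beta_n=1-\alpha_n/2$. The second ratio in (16) tends to $0$, while the first tends to $2$. Now $G_nx=\alpha_n+(1-\alpha_n)^2x$, so $x\ge1/2$ implies $G_nx\ge(1+\alpha_n^2)/2>1/2$. The sequence starting from $x_1=1$ therefore does not converge to $0$. Hence it is not enough for the first ratio in (16) to be bounded.
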